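# Minimax Rates for Sparse Additive Effects and Low-rank Interactions in Large Data Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Incomplete tables of numerical, binary and count variables are often described by sparse covariate effects plus a low-rank interaction. For this LORIS model, Robin, Wai, Josse, Klopp and Moulines bounded the estimation error of both components. Their bounds charge $sd\log(n+p)/\pi$ for $s$ active covariates of size $d$ in an $n\times p$ table observed at rate $\pi$. Under the same assumptions, we reduce this term to $s(d+1/\pi)$. The same estimator adapts to the unknown confounding between the two components. When the confounding is small and the dictionary is well conditioned, the term drops to $s\log(\mathrm eq/s)/\pi$, where $q$ is the number of covariates. For group effects we prove matching lower bounds, with no logarithmic gap. They determine the minimax rate of the additive effects, and show that it depends on the rank even when the interaction is orthogonal to every covariate. The estimator runs in polynomial time when the sampling probabilities are known or nearly uniform.

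## 1 Introduction

A data frame records variables of different types on a set of individuals, usually with many missing values. Low-rank models summarize such a table by a few latent factors. Side information, such as the age category of a respondent, is often available too, and its effect is of interest in itself.

The *low-rank interaction with sparse additive effects* (LORIS) model of Robin et al. [20] accounts for both. Its parameters are an $s$-sparse vector $\alpha^0$ of coefficients on a dictionary $X_1,\dots,X_q$, and an $n\times p$ matrix $\Theta^0$ of rank $r$. Let $d=\max_k\|X_k\|_1$, let $\kappa^2$ bound the Gram matrix of the dictionary from below, and let $\pi$ bound the sampling probabilities from below. Up to residual terms, Theorem 1 of [20] states that

$$
\|\hat\alpha-\alpha^0\|_2^2\lesssim \frac{sd\log(n+p)}{\kappa^2\pi},\qquad
\|\hat\Theta-\Theta^0\|_F^2\lesssim\Big(\frac{r\max(n,p)}{\pi}+\frac{sd}{\pi}\Big)\log(n+p).\tag{1}
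$$

Since $\kappa^2\le d$ and the coefficients are bounded, the first bound is never of smaller order than the error of the zero vector. The second is uninformative when $sd$ is of order $np$. We ask how accurately the two components can really be estimated.

**Contributions.**

- In Section 2 we improve both bounds in (1), for every dictionary and with no further assumption (Theorem 1). The product $d/\pi$ becomes the sum $d+1/\pi$. When the interaction is weakly confounded with a well-conditioned dictionary, $d$ disappears from the error on $\Theta^0$, and the error on $\alpha^0$ decreases like $1/d$.
- We prove matching lower bounds for group effects (Theorem 2), including one for $\alpha^0$ alone at every level of confounding.
- In Section 3 we construct the estimator. It discards observations that overload the dictionary and then solves logarithmically many convex programs.

**Related work.** The closest result is the journal paper [19]. It proves upper bounds of the form (1), with the same term $sd/\pi$. Its lower bound matches them, up to logarithms, in only part of the parameter range. Robust matrix completion is treated in [12, 21], and numerical tables with row or column covariates in [7, 15]. Without additive effects, the logarithm in the low-rank term is known to be removable [11, 14]. Our contribution concerns the additive effects.

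Several of our tools come from earlier work. Agarwal, Negahban and Wainwright [1] control non-identifiability by a dual-norm constraint with a known radius, and obtain minimax rates for fully observed matrices with sparse entries or columns. Our confounding penalty is a soft version of their constraint. The sorted $\ell_1$ norm is from [3, 4], and was combined with the nuclear norm in [21]. The selection rule follows Goldenshluger and Lepski [9]. Trimming rows and columns goes back to [10], and preprocessing an unevenly sampled pattern to [6, 8, 22]. Here the trimming is done along an overlapping dictionary.

**Notations.** We set $N=\max(n,p)$, $t=\log(n+p)$ and $\ell_k=1+\log(q/k)$, and assume $n+p\ge3$. Entries are indexed by $e=(i,j)$. The operator, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\star$ and $\|\cdot\|_F$, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For a set $W$ of entries, $\langle A,D\rangle_W=\sum_{e\in W}A_eD_e$ and $\|D\|_W^2=\langle D,D\rangle_W$. The absolute coordinates of a vector $u$, in decreasing order, are $u^\sharp_1\ge u^\sharp_2\ge\cdots$. Constants $c,C>0$ depend only on the quantities $a,\nu,\sigma_\pm,\gamma$ introduced below.

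## 2 Problem Formulation

**Data model.** The entries $Y_{ij}$ are independent, and are observed on a random set $\Omega$ independent of $Y$. Column $j$ has a link function $g_j$. The target $M^0_{ij}$ minimizes $m\mapsto g_j(m)-m\,\mathbb EY_{ij}$, so that $\mathbb EY_{ij}=g_j'(M^0_{ij})$. The model is *well specified* if $Y_{ij}$ has density $h_j(y)\exp\{yM^0_{ij}-g_j(M^0_{ij})\}$.

**LORIS model.** With $f(\alpha)=\sum_k\alpha_kX_k$, we assume

$$
M^0=f(\alpha^0)+\Theta^0,\qquad \|\alpha^0\|_0\le s,\qquad\operatorname{rank}\Theta^0\le r,
$$

where $1\le s\le q$ and $1\le r\le\min(n,p)$. Put $z_k(\Theta)=\langle\Theta,X_k\rangle$. We measure *confounding* by

$$
B_s^2(\Theta)=\kappa^{-2}\sum_{k\le s}z_k^\sharp(\Theta)^2 .
$$

For orthogonal atoms of norm $\kappa$, this is the largest squared norm of a projection of $\Theta$ on $s$ atoms.

**Statistical guarantees.** The assumptions are those of [20].

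- **H1.** (a) $\|\alpha^0\|_\infty\le a$ and $\|\Theta^0\|_\infty\le a$. (b) $z_k(\Theta^0)=0$ whenever $\alpha_k^0\ne0$.
- **H2.** $|X_k(e)|\le1$ for all $k,e$, and $\sum_k|X_k(e)|\le\nu$ for all $e$. We take $\nu\ge1$.
- **H3.** $\|f(u)\|_F\ge\kappa\|u\|_2$ for all $u$, with $\kappa>0$.
- **H4.** $0<\sigma_-^2\le g_j''\le\sigma_+^2$ on $[-(1+\nu)a,(1+\nu)a]$.
- **H5.** $\xi_e=Y_e-\mathbb EY_e$ satisfies $\mathbb E\exp(x\xi_e)\le\exp(\sigma_+^2x^2/2)$ for $|x|<\gamma$.
- **H6.** The events $\{e\in\Omega\}$ are independent, with probabilities $\pi_e\ge\pi>0$.

By H2, H3 and the Cauchy–Schwarz inequality,

$$
\kappa^2\le d,\qquad \|f(u)\|_F^2\le\nu d\|u\|_2^2.\tag{2}
$$

**Theorem 1.** *Assume H1(a), H2–H6 and $\pi N\ge\log^2(n+p)$. Define*

$$
\Psi=\frac{rN}{\pi}+\min\Big\{s\Big(d+\frac1\pi\Big),\ \ \frac{d}{\kappa^2}\cdot\frac{s\log(\mathrm eq/s)}{\pi}+B_s^2(\Theta^0)\Big\}.
$$

*With probability at least $1-3/(n+p)$, the estimator of Section 3 satisfies*

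$$
\|\tilde\alpha-\alpha^0\|_2^2\le C\min\Big\{s,\frac{\Psi}{\kappa^2}\Big\},\qquad
\|\tilde\Theta-\Theta^0\|_F^2\le C\min\{np,\Psi\}.
$$

*The estimator uses $s$, $\pi$ and the constants in H1–H5. It does not use $r$, $B_s(\Theta^0)$ or the individual $\pi_e$.*

The proof is in Appendix A. If $\pi N<t^2$, the theorem holds with $rt^2/\pi^2$ in place of $rN/\pi$. This is still no worse than (1): it is at most $rNt/\pi$ when $\pi N\ge t$, and otherwise $rNt/\pi$ exceeds $np$.

The first term of the minimum is smaller than the corresponding term of (1) by a factor of order $\min(d,1/\pi)\log(n+p)$. The second term can be much smaller again.

As an example, consider the *group effects dictionary* used in the experiments of [19, 20]. The rows are split into $n_0$ groups of size $d$, and each atom is the indicator of one group in one column. Then $q=n_0p$, $\nu=1$ and $\kappa^2=d$. Under the usual analysis-of-variance convention, interactions sum to zero within groups, and $B_s=0$. If instead the rows of $\Theta^0$ are independent and centered, Hoeffding's lemma gives $\mathbb E\exp\{z_k^2/(4a^2d)\}\le\sqrt2$, and Jensen's inequality gives $\mathbb EB_s^2\le4a^2s\ell_s$. In either case, take $n=p$, $d=\sqrt n$ and $s=q/10$, with $r$ and $\pi$ fixed. Both bounds in (1) are then trivial, while Theorem 1 gives squared errors of order $n^{-1/2}$ per entry and per coefficient.

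To state the lower bounds, let $\mathcal F(r,s,B)$ be the set of triples $(\alpha^0,\Theta^0,(\pi_e))$ satisfying H1 and H6, with sparsity at most $s$, rank at most $r$ and $B_s(\Theta^0)\le B$. We call $\psi$ a *lower rate* for a loss if every estimator has loss at least $c\psi$, with probability at least $1/36$, at some point of the class.

**Theorem 2.** *Consider the group effects dictionary with $d\ge2$ and $n\ge p$, in a well-specified model satisfying H4–H5. Let $B\in[0,\infty]$. Over $\mathcal F(r,s,B)$:*

*(i) If $\pi\le1/2$, a lower rate for $\|\hat\alpha-\alpha^0\|_2^2$ is*

$$
\min\Big\{s,\ \frac{rn+s\log(\mathrm eq/s)}{\pi d}+\frac{B^2}{d}\Big\}.\tag{3}
$$

*(ii) A lower rate for $\|\hat\Theta-\Theta^0\|_F^2$ is $\min\{np,\ rn/\pi+\min(sd,B^2)\}$.*

*(iii) If $B=\infty$ and H1(b) is removed from the class, a lower rate for $\|\hat\Theta-\Theta^0\|_F^2$ is $\min\{np,\ rn/\pi+s(d+1/\pi)\}$.*

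The proof is in Appendix C. For $t^2/n\le\pi\le1/2$, the two theorems have the following consequences.

- The minimax rate for $\alpha^0$ is (3), for all $r,s,d,B$. Even for $B=0$ it contains the rank. Some restriction on $\pi$ is needed for this: with complete Gaussian data and $B=0$, the group means do not depend on $\Theta^0$.
- If $\pi d\ge1$, the minimax rate for $d\|\hat\alpha-\alpha^0\|_2^2+\|\hat\Theta-\Theta^0\|_F^2$ is $\min(np,\Psi)$, with $B$ in place of $B_s(\Theta^0)$.
- Over the class of [20], that is $B=\infty$, and for $\pi d\ge1$, the minimax rates are $s$ for $\alpha^0$ and $\min(np,rn/\pi+sd)$ for $\Theta^0$. The rate $s$ arises because H1 does not make the decomposition unique. A nontrivial bound on $\alpha^0$ must therefore involve a quantity such as $B_s$.
- Under the assumptions of Theorem 1, neither term of $s(d+1/\pi)$ can be removed.

## 3 A Trimmed Penalized Likelihood Method for LORIS

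Fix two budgets

$$
\beta\ge\max(\pi N,t^2),\qquad\tau\ge\max(\pi d,1).\tag{4}
$$

Theorem 1 uses the smallest values. With $\mu_k=\sqrt{\tau\ell_k}+\ell_k$, define the norms

$$
J(u)=\sum_k\mu_ku_k^\sharp,\qquad \mathcal N(D)=\min\{J(u)+\sqrt\beta\|\Delta\|_\star:\ D=f(u)+\Delta\}.
$$

**Choosing the observations.** A set $W$ of entries is *balanced* if:

- **(B1)** each row and each column contains at most $4\beta$ elements of $W$;
- **(B2)** $\|f(u)\|_W^2\le65\nu\tau\|u\|_2^2$ for all $u$;
- **(B3)** $\|D\|_W^2\ge\frac{\pi}{64}\|D\|_F^2-K\{\mathcal N(D)+t\}$ whenever $\|D\|_\infty\le1$.

Here $K$ is an absolute constant fixed in Appendix B.3. Define

$$
\Gamma(e,e')=\sum_k|X_k(e)X_k(e')|,\qquad
\operatorname{trim}(V)=\Big\{e\in V:\ \sum_{e'\in V}\Gamma(e,e')\le65\nu\tau\Big\}.
$$

**Proposition 1.** *Assume H2. Let $V$ contain the entries independently, with probabilities $v_e\ge\pi$ such that*

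$$
\max_i\sum_jv_{ij}\le\beta,\qquad\max_j\sum_iv_{ij}\le\beta,\qquad\max_k\sum_ev_e|X_k(e)|\le\tau.\tag{5}
$$

*Then $\operatorname{trim}(V)$ is balanced with probability at least $1-2/(n+p)$.*

This gives three ways to choose $W\subset\Omega$, none of which looks at $Y$.

1. If $(\pi_e)$ satisfies (5), take $W=\operatorname{trim}(\Omega)$.
2. If the $\pi_e$ are known, keep each $e\in\Omega$ with probability $\pi/\pi_e$, and trim the result. Condition (5) holds for $v_e\equiv\pi$.
3. In general, take the first balanced subset of $\Omega$ in a fixed enumeration, or the empty set if there is none. The construction in 2 shows that one exists with probability at least $1-2/(n+p)$.

**Proposed method.** Let $\mathcal L_W(M)=\sum_{(i,j)\in W}\{g_j(M_{ij})-Y_{ij}M_{ij}\}$. For a tolerance $b\ge0$, set

$$
Q_b(\Theta)=\kappa^{-2}\sum_k(|z_k(\Theta)|-b)_+^2,\qquad J_b(\alpha)=J(\alpha)+\pi b\|\alpha\|_1,
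$$

and $P_b(\alpha,\Theta)=\sqrt\beta\|\Theta\|_\star+J_b(\alpha)+\pi Q_b(\Theta)$. Consider the convex program

$$
\hat\theta_b=(\hat\alpha_b,\hat\Theta_b)\in\operatorname*{argmin}_{\|\alpha\|_\infty\le a,\ \|\Theta\|_\infty\le a}\ \mathcal L_W(f(\alpha)+\Theta)+\lambda P_b(\alpha,\Theta).\tag{6}
$$

The term $Q_b$ keeps the interaction from absorbing the additive effects. For $b=\infty$ we impose $\alpha=0$ and set $Q_\infty=0$. Write $|(\alpha,\Theta)|^2=\|f(\alpha)\|_F^2+\|\Theta\|_F^2$ and $\theta^0=(\alpha^0,\Theta^0)$.

**Theorem 3.** *Assume H1(a) and H2–H5, and let $W$ be a fixed balanced set. There are constants $\lambda$ and $C_\star$, depending only on $a,\nu,\sigma_\pm,\gamma$, such that with probability at least $1-1/(n+p)$, simultaneously for all $b\in[0,\infty]$,*

$$
|\hat\theta_b-\theta^0|^2\le C_\star\Big\{\frac{r\beta}{\pi^2}+Q_b(\Theta^0)\Big\}+\phi(b)^2,\qquad
\phi(b)^2=C_\star\min\Big\{\frac{s\tau}{\pi},\ \frac{\tau s\ell_s}{\pi^2\kappa^2}+\frac{sb^2}{\kappa^2}\Big\}.
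$$

Program (6) uses neither $r$ nor $s$. In particular, $b=\infty$ attains the rates $s$ and $rN/\pi+s(d+1/\pi)$ without knowing them.

**Choosing the tolerance.** Let $\mathcal G=\{1,2,4,\dots\}$, stopped at the first element that is at least $ad$. Define

$$
\hat A(b)=\max_{b'\in\mathcal G,\ b'\ge b}\big(|\hat\theta_b-\hat\theta_{b'}|-2\phi(b')\big)_+,\qquad
\hat b\in\operatorname*{argmin}_{b\in\mathcal G}\{\hat A(b)+2\phi(b)\}.
$$

We return $\tilde\Theta=\hat\Theta_{\hat b}$, and the vector $\tilde\alpha$ that keeps the $s$ largest coordinates of $\hat\alpha_{\hat b}$ in absolute value.

**Computation complexity and comparison to prior results.** Trimming takes $O(q|\Omega|)$ operations, and there are $O(\log(2+ad))$ convex programs. With choices 1 and 2 the method therefore runs in polynomial time. If $\pi\le\pi_e\le L\pi$, choice 1 applies with the smallest budgets multiplied by $L$, and gives Theorem 1 with $L\Psi$ in place of $\Psi$.

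For general sampling, the proofs in [19, 20] produce the low-rank term $r\beta/\pi^2$ up to logarithms, where $\beta$ bounds the row and column sums of $(\pi_e)$. They reach $rN/\pi$ under nearly uniform sampling. Choice 1 with $\tau=\max(d,1)$ covers that general setting too. Choice 3 is needed only to obtain $\Psi$ for unknown and very uneven probabilities. It is an exhaustive search, and we make no efficiency claim for it.

**Conclusion.** The cost of additive effects in the LORIS model splits into a sparse regression term and a confounding term, and is never more than $s(d+1/\pi)$. For group effects the resulting rates are optimal up to constants. We have not determined the minimax rate of each individual dictionary, nor the best dependence on $d/\kappa^2$.

## A Statistical guarantees

### A.1 Main result

We first deduce Theorem 1 from Proposition 1 and Theorem 3. The set $W$ is independent of $Y$. Conditioning on it shows that, with probability at least $1-3/(n+p)$, for all $b$,

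$$
|\hat\theta_b-\theta^0|\le A(b)+\phi(b),\qquad A(b)^2=C_\star\{r\beta/\pi^2+Q_b(\Theta^0)\}.
$$

Since $A$ is nonincreasing and $\phi$ is nondecreasing, $\hat A(b)\le2A(b)$. Fix $b\in\mathcal G$. By the definition of $\hat b$:

- if $\hat b\le b$, then $|\hat\theta_{\hat b}-\hat\theta_b|\le\hat A(\hat b)+2\phi(b)\le\hat A(b)+4\phi(b)$;
- if $\hat b>b$, then $|\hat\theta_{\hat b}-\hat\theta_b|\le\hat A(b)+2\phi(\hat b)\le2\hat A(b)+2\phi(b)$.

Hence $|\hat\theta_{\hat b}-\theta^0|\le5\min_{b\in\mathcal G}\{A(b)+\phi(b)\}$.

We evaluate this at two points. The largest $b\in\mathcal G$ has $Q_b(\Theta^0)=0$, because $|z_k(\Theta^0)|\le ad$. The smallest $b\in\mathcal G$ with $b\ge z_s^\sharp(\Theta^0)$ has $Q_b(\Theta^0)\le B_s^2(\Theta^0)$ and $sb^2/\kappa^2\le s/\kappa^2+4B_s^2(\Theta^0)$. As $\tau\ell_s/\pi^2\ge1$, we obtain

$$
|\hat\theta_{\hat b}-\theta^0|^2\le C\Big[\frac{r\beta}{\pi^2}+\min\Big\{\frac{s\tau}{\pi},\ \frac{\tau s\ell_s}{\pi^2\kappa^2}+B_s^2(\Theta^0)\Big\}\Big].
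$$

Take the smallest budgets in (4). If $\pi d\ge1$, then $\tau=\pi d$ and the bracket is at most $\Psi$. If $\pi d<1$, then $s\tau/\pi=s/\pi$, which by (2) is at most each term of the minimum in $\Psi$. So the bracket is again at most $\Psi$.

The vector $\tilde\alpha$ is a best $s$-sparse approximation of $\hat\alpha_{\hat b}$. Therefore $\|\tilde\alpha-\alpha^0\|_2\le2\|\hat\alpha_{\hat b}-\alpha^0\|_2$, and H3 gives the bound $C\Psi/\kappa^2$. Finally, the box constraints give $\|\tilde\alpha-\alpha^0\|_2^2\le4a^2s$ and $\|\tilde\Theta-\Theta^0\|_F^2\le4a^2np$. ∎

### A.2 Proof of Theorem 3

We use two lemmas, proved in Appendix B. Let $\mathcal N^*$ be the dual norm of $\mathcal N$. Let $\eta$ be a matrix of independent Laplace variables, with density $\exp(-|x|)/2$, and let $G$ be a standard Gaussian matrix.

**Lemma 1.** *Let $\zeta_e=\delta_e\eta_e$, where the $\delta_e$ are independent Bernoulli variables with means $v_e\in[0,1]$, independent of $\eta$. Suppose that, for some $\rho\ge1$, the row and column sums of $(v_e)$ are at most $\rho\beta$, and $\sum_ev_eX_k(e)^2\le\rho\tau$ for all $k$. Then $\mathbb E\mathcal N^*(\zeta)\le C\sqrt\rho$. Moreover, $\mathbb E\mathcal N^*(\sqrt\pi G)\le C$. Both constants are absolute.*

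**Lemma 2.** *If $W$ is fixed and satisfies (B1)–(B2), then with probability at least $1-1/(n+p)$,*

$$
\langle\xi,D\rangle_W\le C\{\mathcal N(D)+t\|D\|_W\}\quad\text{for all }D.
$$

We work on this event, which does not depend on $b$, and drop the index $b$ from the estimators. We compare the solution of (6) with $(\alpha,\Theta^0)$, where $\alpha$ is either $\alpha^0$ or $0$. For $b=\infty$ only $\alpha=0$ is used, and the terms containing $b$ vanish. Put

$$
u=\hat\alpha-\alpha,\quad\Delta=\hat\Theta-\Theta^0,\quad D=f(u)+\Delta,\quad E_\alpha=\|f(\alpha-\alpha^0)\|_W^2 .
$$

**Basic inequality.** By H4, for every feasible $M$, the quantity $\mathcal L_W(M)-\mathcal L_W(M^0)+\langle\xi,M-M^0\rangle_W$ lies between $\frac{\sigma_-^2}2\|M-M^0\|_W^2$ and $\frac{\sigma_+^2}2\|M-M^0\|_W^2$. With $\hat M=f(\hat\alpha)+\hat\Theta$, we also have $\|D\|_W^2\le2\|\hat M-M^0\|_W^2+2E_\alpha$. Optimality in (6) thus gives

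$$
\frac{\sigma_-^2}{4}\|D\|_W^2\le\sigma_+^2E_\alpha+\langle\xi,D\rangle_W+\lambda\{P_b(\alpha,\Theta^0)-P_b(\hat\alpha,\hat\Theta)\}.
$$

Apply Lemma 2 and the inequality $Ct\|D\|_W\le\frac{\sigma_-^2}{8}\|D\|_W^2+C't^2$. Then apply (B3) to $D/\{2(1+\nu)a\}$. For constants $c_1\le1/4$ and $C_1\ge1$ that do not depend on $\lambda$,

$$
c_1\pi\|D\|_F^2\le C_1\{E_\alpha+t^2+J(u)+\sqrt\beta\|\Delta\|_\star\}+\lambda\{P_b(\alpha,\Theta^0)-P_b(\hat\alpha,\hat\Theta)\}.\tag{7}
$$

We set $\lambda=C_1$.

**Separating the components.** For each $k$,

$$
|z_k(\Delta)|\le2b+(|z_k(\hat\Theta)|-b)_++(|z_k(\Theta^0)|-b)_+ .
$$

By the Cauchy–Schwarz inequality and H3,

$$
|\langle\Delta,f(u)\rangle|\le2b\|u\|_1+\big\{Q_b(\hat\Theta)^{1/2}+Q_b(\Theta^0)^{1/2}\big\}\|f(u)\|_F.
$$

Expanding $\|D\|_F^2$ and using $2xy\le2x^2+y^2/2$, we find

$$
\|D\|_F^2\ge\tfrac12|(u,\Delta)|^2-4b\|u\|_1-4Q_b(\hat\Theta)-4Q_b(\Theta^0).
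$$

Insert this in (7). Since $4c_1\le1\le\lambda$, the term $Q_b(\hat\Theta)$ is absorbed by the penalty, and

$$
c\pi|(u,\Delta)|^2\le E_\alpha+t^2+2\pi Q_b(\Theta^0)+\sqrt\beta\,T_1+T_2,\tag{8}
$$

where

$$
T_1=\|\Delta\|_\star+\|\Theta^0\|_\star-\|\Theta^0+\Delta\|_\star,\qquad T_2=J_b(u)+J_b(\alpha)-J_b(\alpha+u).
$$

**The low-rank term.** Let $\Delta''$ be obtained by projecting $\Delta$, on the left and on the right, on the orthogonal complements of the singular spaces of $\Theta^0$. Let $\Delta'=\Delta-\Delta''$. Then $\|\Theta^0+\Delta''\|_\star=\|\Theta^0\|_\star+\|\Delta''\|_\star$ and $\operatorname{rank}\Delta'\le2r$. Hence

$$
T_1\le2\|\Delta'\|_\star\le2\sqrt{2r}\,\|\Delta\|_F.
$$

**Comparison with $\alpha=0$.** Here $T_2=0$, and $E_0\le65\nu\tau a^2s$ by (B2). Since $t^2\le\beta$, solving (8) gives

$$
|(u,\Delta)|^2\le C\{r\beta/\pi^2+Q_b(\Theta^0)+s\tau/\pi\}.
$$

By (2), $\|f(\alpha^0)\|_F^2\le\nu a^2s\tau/\pi$. The same bound therefore holds for $|\hat\theta_b-\theta^0|^2$.

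**Comparison with $\alpha=\alpha^0$.** Here $E_\alpha=0$, and we bound $T_2$ as in [3]. The norm $J_b$ is the sorted norm with weights $\mu_k'=\mu_k+\pi b$. Relabel the coordinates so that $|\alpha_k|$ is nonincreasing and, for $k>s$, $|u_k|$ is nonincreasing. Then $|u_k|\ge u_k^\sharp$ for $k>s$. The rearrangement inequality gives

$$
J_b(\alpha+u)\ge\sum_k\mu_k'|\alpha_k+u_k|\ge J_b(\alpha)-\sum_{k\le s}\mu_k'u_k^\sharp+\sum_{k>s}\mu_k'u_k^\sharp.
$$

We have $\sum_{k\le s}\ell_k\le2s\ell_s$ and $\|u\|_\infty\le2a$. With H3, it follows that

$$
T_2\le2\sum_{k\le s}\mu'_ku_k^\sharp\le\frac2\kappa\big(\sqrt{2\tau s\ell_s}+\pi b\sqrt s\big)\|f(u)\|_F+8as\ell_s .
$$

Solving (8) now gives

$$
|\hat\theta_b-\theta^0|^2\le C\Big\{\frac{r\beta}{\pi^2}+Q_b(\Theta^0)+\frac{\tau s\ell_s}{\pi^2\kappa^2}+\frac{sb^2}{\kappa^2}+\frac{s\ell_s}{\pi}\Big\}.
$$

The last term is at most the third, because $\pi\kappa^2\le\tau$. Taking the better of the two comparisons proves the theorem. ∎

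## B Technical results

### B.1 Proof of Lemma 1

By trace duality and rearrangement,

$$
\mathcal N^*(\zeta)\le\max\big\{\|\zeta\|/\sqrt\beta,\ \max_kz_k^\sharp(\zeta)/\mu_k\big\}.
$$

*Operator norm.* By [2, Theorem 3.1], a matrix with entries $b_eG_e$ has expected norm at most $C(\bar b+\sqrt t\max_e|b_e|)$, where $\bar b$ is the largest Euclidean norm of a row or column of $(b_e)$. Write $\eta_e=G_e\sqrt{2w_e}$, with independent standard exponential variables $w_e$. The sum $S$ of the $\delta_ew_e$ along a row or a column satisfies

$$
\mathbb E\exp(S/2)=\prod(1+v_e)\le\exp(\rho\beta).
$$

Hence $\mathbb E\max S\le2(t+\rho\beta)$. Also $\mathbb E\max_ew_e\le1+\log(np)\le3t$. Conditioning on $(\delta,w)$ gives

$$
\mathbb E\|\zeta\|\le C(\sqrt{t+\rho\beta}+t)\le C\sqrt{\rho\beta}.
$$

*Sorted coordinates.* We have $\mathbb E\exp(y\eta_e)=(1-y^2)^{-1}$ for $|y|<1$. Thus $\mathbb E\exp\{yz_k(\zeta)\}\le\exp(2\rho\tau y^2)$ for $|y|\le1/2$. Define $x_k\ge0$ by $|z_k(\zeta)|=4\sqrt\rho(\sqrt{\tau x_k}+x_k)$. Chernoff's bound gives $\mathbb P(x_k>x)\le2\exp(-x)$. So $R=q^{-1}\sum_k\exp(x_k/2)$ satisfies $R\ge1$ and $\mathbb ER\le3$. From $k\exp(x_k^\sharp/2)\le qR$ we get

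$$
x_k^\sharp\le2\log(q/k)+2\log R\le2R\ell_k.
$$

Therefore $z_k^\sharp(\zeta)\le8\sqrt\rho R\mu_k$ for all $k$, which proves the first claim.

For $\sqrt\pi G$, the expected operator norm is at most $2\sqrt{\pi N}$, and each $z_k$ is Gaussian with variance at most $\tau$. The same argument applies. ∎

### B.2 Proof of Lemma 2

By (B1), and (B2) applied to basis vectors, Lemma 1 holds with $v_e=\mathbf 1\{e\in W\}$ and $\rho=65\nu$. Let $C_0$ be the resulting bound, and define

$$
F(y)=\sup\{\langle y,D\rangle_W-2C_0\mathcal N(D):\ \|D\|_W\le1\}.
$$

This function is nonnegative, convex and 1-Lipschitz. By Markov's inequality, $\mathbb P(F(\eta)=0)\ge1/2$. Under the product Laplace measure, a 1-Lipschitz function exceeds its median by $x$ with probability at most $C\exp(-cx)$, with absolute constants [13]. Hence $\mathbb E\exp\{c'F(\eta)\}\le C$.

Let $\sigma=2\max(\sigma_+,1/\gamma)$. By H5 and the inequality $y_+\le\exp(y-1)$, for every $x\ge0$,

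$$
\mathbb E(\pm\xi_e/\sigma-x)_+\le\exp(1/8-1-x)\le\tfrac12\exp(-x)=\mathbb E(\pm\eta_e-x)_+ .
$$

Both variables are centered, so $\xi_e/\sigma$ is dominated by $\eta_e$ in the convex order. Replacing one coordinate at a time in the convex function $\exp(c'F)$ gives $\mathbb E\exp\{c'F(\xi/\sigma)\}\le C$. Thus $F(\xi/\sigma)\le Ct$ with probability at least $1-\exp(-t)$. The lemma follows by homogeneity in $D$. ∎

### B.3 Proof of Proposition 1

Let $W=\operatorname{trim}(V)$. All constants in this proof are absolute.

**Property (B1).** The number $S$ of points of $V$ in a row or a column satisfies $\mathbb E\exp(S)\le\exp(2\beta)$. So $\mathbb P(S>4\beta)\le\exp(-2\beta)\le(n+p)^{-2}$, and (B1) fails with probability at most $1/(n+p)$.

**Property (B2).** Put $n_k=\sum_{e\in V}|X_k(e)|$. For $e\in W$,

$$
f(u)_e^2\le\Big(\sum_k|X_k(e)|n_k\Big)\Big(\sum_{k:\,n_k>0}|X_k(e)|\frac{u_k^2}{n_k}\Big).
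$$

The first factor equals $\sum_{e'\in V}\Gamma(e,e')$, which is at most $65\nu\tau$. The sum over $e\in W$ of the second factor is at most $\|u\|_2^2$.

**Property (B3) for one matrix.** Form $U\subset V$ by keeping each $e$ with probability $\pi/v_e$. The pairs $(\mathbf 1\{e\in U\},\mathbf 1\{e\in V\})$ are independent, and $\mathbb P(e\in U)=\pi$.

We use the following fact. If $y_i\in[0,1]$ are adapted to a filtration, with conditional means $\bar y_i$, then each of the inequalities

$$
\sum y_i\le2\sum\bar y_i+x,\qquad\sum y_i\ge\tfrac12\sum\bar y_i-x\tag{9}
$$

fails with probability at most $\exp(-x)$. Indeed, $\exp\sum(y_i-2\bar y_i)$ and $\exp\sum(\bar y_i/2-y_i)$ are supermartingales.

Fix $D$ with $\|D\|_\infty\le1$, and let $m_D=\pi\|D\|_F^2$. Order the entries. Let $h_e^-$ be the indicator of the event $\sum_{e'\in V,\,e'<e}\Gamma(e,e')>32\nu\tau$, and define $h_e^+$ in the same way with $e'>e$. Since $\Gamma(e,e)\le\nu\tau$, every $e\in V\setminus W$ has $h_e^-+h_e^+\ge1$. Set

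$$
c_{e'}=\frac{\pi}{\nu\tau}\sum_e\Gamma(e,e')D_e^2 .
$$

By H2, (4) and (5), we have $c_{e'}\le1$ and $\sum v_{e'}c_{e'}\le m_D$. Moreover, $\pi\sum_eh_e^\pm D_e^2\le\frac1{32}\sum_{e'\in V}c_{e'}$.

The variable $h_e^-$ is predictable in the chosen order, and $h_e^+$ is predictable in the reverse order. Four applications of (9) show that, with probability at least $1-4\exp(-x)$,

$$
\|D\|_U^2\ge\frac{m_D}2-x,\qquad\sum_{e'\in V}c_{e'}\le2m_D+x,\qquad\sum_{e\in U}h_e^\pm D_e^2\le\frac{2m_D+x}{16}+x .
$$

On this event $\|D\|_{U\cap W}^2\ge m_D/4-25x/8$. With $x=m_D/25$, we conclude that

$$
\mathbb P\big(\|D\|_{U\cap W}^2<m_D/8\big)\le4\exp(-m_D/25).\tag{10}
$$

**Property (B3) on a shell.** For $m>0$ and a small absolute constant $\delta$, let

$$
\mathcal T_m=\{D:\ \|D\|_\infty\le1,\ m\le m_D\le2m,\ \mathcal N(D)\le\delta m\}.
$$

Suppose this set is nonempty. Let $\mathcal M$ be a maximal subset whose distinct points satisfy $\pi\|D-D'\|_F^2>m/256$. Sudakov's minoration [5, Chapter 13] and Lemma 1 give

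$$
\sqrt{m\log|\mathcal M|}\le C\,\mathbb E\sup_{D\in\mathcal T_m}\langle\sqrt\pi G,D\rangle\le C\delta m.
$$

For $\delta$ small, $\log|\mathcal M|\le m/50$. By (10), all $D'\in\mathcal M$ satisfy $\|D'\|_{U\cap W}^2\ge m/8$, except with probability $4\exp(-m/50)$.

Let $Z$ be the supremum of $\|R\|_U^2$ over the matrices $R=(D-D')/2$ with $D,D'\in\mathcal T_m$ and $\pi\|D-D'\|_F^2\le m/256$. These matrices satisfy $\|R\|_\infty\le1$ and $\mathcal N(R)\le\delta m$. With independent signs $\varepsilon_e$, symmetrization and contraction give

$$
\mathbb EZ\le\frac m{1024}+4\,\mathbb E\sup_R\langle\varepsilon,R\rangle_U\le\frac m{1024}+C\delta m\le\frac m{512}.
$$

In the second inequality we replaced $\varepsilon$ by $\eta$, using Jensen's inequality and $\mathbb E|\eta_e|=1$, and applied Lemma 1 with $v_e\equiv\pi$.

As a supremum of sums of independent $[0,1]$-valued variables, $Z$ is self-bounding. It therefore satisfies $\log\mathbb E\exp(Z)\le(\mathrm e-1)\mathbb EZ$ [5, Theorem 6.12]. So $Z\le m/128$, except with probability $\exp(-m/256)$.

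On these two events, approximate $D\in\mathcal T_m$ by a point of $\mathcal M$. This gives

$$
\|D\|_{U\cap W}\ge\sqrt{m/8}-\sqrt{m/32}=\sqrt{m/32},
$$

and hence $\|D\|_W^2\ge m_D/64$.

**Peeling.** Use the shells $m=2^{10+l}t$, $l\ge0$. The total failure probability is at most

$$
5\sum_{l\ge0}(n+p)^{-4\cdot2^l}\le\frac1{n+p}.
$$

A matrix with $\|D\|_\infty\le1$ that lies in no shell has either $m_D<2^{10}t$ or $\mathcal N(D)>\delta m_D/2$. In both cases the right side of (B3) is nonpositive for $K=\max\{16,1/(32\delta)\}$. ∎

## C Proof of Theorem 2

We use three standard facts.

*Packing* [18, Lemma A.3]. For $1\le s\le q$, there is a set of at least two vectors in $\{0,1\}^q$, each with at most $s$ ones, with pairwise Hamming distances at least $cs$ and log-cardinality at least $cs\log(\mathrm eq/s)$.

*Testing* [16, Corollary 2.18]. If $m\ge2$ laws have pairwise Kullback–Leibler divergences at most $\frac12\log m$, then every test between them errs with probability at least $1/7$ under one of them. When $\pi_e\equiv\pi$, H4 bounds the divergence between the parameters $M$ and $M'$ by $\pi\sigma_+^2\|M-M'\|_F^2/2$.

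*Rectangles.* The atoms are indexed by $[n_0]\times[p]$. For integers $p'\le p$ and $1\le m\le n_0p'$, the set $[n_0]\times[p']$ contains a rectangle of cardinality between $m/2$ and $m$. Take $m\times1$ if $m\le n_0$, and $n_0\times\lfloor m/n_0\rfloor$ otherwise.

The next lemma uses the fact that the $\pi_e$ are unknown. It adapts to missing data the classical comparison of even and odd subsets, used for instance in [17].

**Lemma 3.** *Let $I$ be a finite set of entries. Let $S\subset I$ contain each entry independently with probability $\pi/(1+\pi)$. Given $S$, sample $O\subset I$ with $\pi_e=1$ on $S$ and $\pi_e=\pi$ elsewhere. Then, conditionally on any nonempty value of $O$, the sign $(-1)^{|S|}$ is uniform. If $\pi\le1/2$ and $|I|\le1/\pi$, then $\mathbb E(-1)^{|S|}\ge1/9$.*

*Proof.* The expectation $\mathbb E[(-1)^{|S|}\mathbf 1\{O=o\}]$ is a product over entries. Each $e\in o$ contributes the factor

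$$
-\frac{\pi}{1+\pi}+\frac{1}{1+\pi}\,\pi=0.
$$

Next, $\mathbb E(-1)^{|S|}=\{(1-\pi)/(1+\pi)\}^{|I|}$. The function $\pi^{-1}\log\frac{1+\pi}{1-\pi}$ is increasing, and equals $\log9$ at $\pi=1/2$. ∎

Given disjoint sets of entries, which we call cells, define two priors $\mathbb P_+$ and $\mathbb P_-$ as follows. In each cell, independently, draw $S$ and $(\pi_e)$ as in Lemma 3, and let $M^0$ equal $\pm\frac a2(-1)^{|S|}$ on that cell. Outside the cells, let $M^0=0$ and $\pi_e=\pi$. By Lemma 3, the pair formed by $\Omega$ and the restriction of $M^0$ to $\Omega$ has the same law under both priors. *The data therefore have the same law under $\mathbb P_+$ and $\mathbb P_-$.*

We now treat the terms one at a time. In Steps 1–3, $\pi_e\equiv\pi$.

**Step 1: sparsity.** Take $\Theta^0=0$ and $\alpha^0=\delta\omega$, where $\omega$ ranges over the packing set and $\delta^2=\min\{a^2,c'\ell_s/(\pi d)\}$. The divergences are at most $\pi\sigma_+^2\delta^2sd$, and the squared distances are at least $cs\delta^2$. For $c'$ small, the testing bound gives the lower rate $\min\{s,s\ell_s/(\pi d)\}$ for $\alpha^0$.

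**Step 2: rank.** Form $n'=n_0\lfloor d/2\rfloor\ge n/3$ disjoint pairs of rows, each within a group. Form $r$ disjoint blocks of $\lfloor p/r\rfloor$ columns. For $\omega\in\{0,1\}^{n'\times r}$, let $\Theta^0$ equal $\delta\omega_{il}$ and $-\delta\omega_{il}$ on the two rows of pair $i$ in block $l$, and zero elsewhere. This matrix has rank at most $r$ and is orthogonal to all atoms. Take $\alpha^0=0$.

The packing fact gives at least $\exp(cnr)$ such matrices, with squared distances between $c\delta^2np$ and $\delta^2np$. With $\delta^2=\min\{a^2,c'r/(\pi p)\}$, the testing bound gives the lower rate $\min(np,rn/\pi)$ for $\Theta^0$.

**Step 3: confounding.** As in [1], we exhibit two decompositions of one matrix. Take a rectangle $\mathcal R$ with $s/2\le|\mathcal R|\le s$, and let $\delta^2=\min\{a^2,B^2/(|\mathcal R|d)\}$. The matrix $M=\delta\sum_{k\in\mathcal R}X_k$ has rank at most one, and $B_s^2(M)=\delta^2|\mathcal R|d\le B^2$. The pairs $(\delta\mathbf 1_{\mathcal R},0)$ and $(0,M)$ both satisfy H1 and produce the same data. This gives the lower rates $\min(s,B^2/d)$ for $\alpha^0$ and $\min(sd,B^2)$ for $\Theta^0$.

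Steps 2 and 3 prove (ii).

**Step 4: effect of the rank on $\alpha^0$.** Let $w=\lfloor1/\pi\rfloor$ and $p'=\min(p,rw)$. Choose a rectangle $\mathcal R\subset[n_0]\times[p']$ for $m=\min(s,n_0p')$. Since $s\le n_0p$,

$$
\tfrac14\min\{s,\ rn/(\pi d)\}\le|\mathcal R|\le s.
$$

Split the columns of $\mathcal R$ into at most $r$ blocks of at most $w$ columns. A cell is the intersection of one block with one row belonging to a group of $\mathcal R$.

Draw $M^0$ from $\mathbb P_\pm$. The columns of a block coincide, so $\operatorname{rank}M^0\le r$. Let $\alpha^0_k=\langle M^0,X_k\rangle/d$ and $\Theta^0=M^0-f(\alpha^0)$. The vector $\alpha^0$ is supported on $\mathcal R$ and bounded by $a/2$. The matrix $\Theta^0$ is $M^0$ centered within groups. It therefore has rank at most $r$, is bounded by $a$, and is orthogonal to all atoms. Both priors are thus supported on $\mathcal F(r,s,0)$.

Let $\bar\alpha$ be the average of $\alpha^0$ over $\mathcal R$. It equals the average of $M^0$ over the union of the cells. By Lemma 3,

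$$
\mathbb E_+\bar\alpha=-\mathbb E_-\bar\alpha\ge a/18.
$$

For any estimator $\hat\alpha$, let $T$ be its average over $\mathcal R$, clipped to $[-a/2,a/2]$. Since $\mathbb E_+T=\mathbb E_-T$, one of the priors has $\mathbb E|T-\bar\alpha|\ge a/18$. As $|T-\bar\alpha|\le a$, the event $|T-\bar\alpha|\ge a/36$ has probability at least $1/36$ under that prior, and hence at some point of its support. On this event,

$$
\|\hat\alpha-\alpha^0\|_2^2\ge|\mathcal R|(a/36)^2.
$$

So $\min\{s,rn/(\pi d)\}$ is a lower rate for $\alpha^0$. Together with Steps 1 and 3, this proves (i).

**Step 5: small groups.** If $\pi d\ge1/8$, then $s/\pi\le8sd$, and (iii) follows from (ii). Otherwise, choose a rectangle $\mathcal R$ for $m=\min\{q,\lfloor s/(8\pi d)\rfloor\}$. Let the cells be the supports of its atoms.

Under $\mathbb P_\pm$, write $M^0=f(\alpha^0)+\Theta^\pm$, where $\Theta^\pm=\pm\frac a2\sum_{k\in\mathcal R}X_k$ has rank one. Then $\alpha_k^0=\mp a$ on the cells where $|S|$ is odd, and $\alpha^0_k=0$ elsewhere. Thus $\mathbb E\|\alpha^0\|_0\le|\mathcal R|\pi d\le s/8$, and $\alpha^0$ is $s$-sparse with probability at least $7/8$.

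The data have the same law under both priors. For one of the signs, therefore, $\|\hat\Theta-\Theta^\pm\|_F^2\ge a^2|\mathcal R|d/4$ with probability at least $1/2$. Consequently this event has probability at least $3/8$ at some point of the support where $\alpha^0$ is $s$-sparse. Since $|\mathcal R|d\ge c\min(np,s/\pi)$, combining this with (ii) proves (iii). ∎
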